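# ON THE EXACT COST OF COVERAGE ALONG A SINGLE RUN OF A STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the almost sure central limit theorem, the usual confidence ellipsoid around an efficient stochastic algorithm contains the target with the nominal frequency along a single run, provided that time is weighted logarithmically. We determine the cost of this guarantee for other weights, among all confidence procedures. We work in smooth parametric models of dimension $d$, for almost every parameter, and we average volume ratios logarithmically in time. An ordinary coverage frequency of $1-\alpha$ then requires $(1-\alpha)^{\max(1,d/2)}$ times the volume of the ellipsoid given by the law of the iterated logarithm, and this constant is sharp. More generally, one formula gives the best coverage for every regular system of weights. The usual volume can be approached if and only if the number of octaves of time over which the weights are spread is large compared with $\log\log\log n$. The results are applied to root finding, quantile estimation and estimation of the mean.

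## 1. Introduction

Consider the partial sums $S_n$ of independent and identically distributed (i.i.d.) centered variables with unit variance. The almost sure central limit theorem (ASCLT) of Brosamler [2], Schatte [17] and Lacey and Philipp [13] gives, for $r>0$ and a standard Gaussian variable $G$,

$$\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\,\mathbb 1_{\{|S_k|\le r\sqrt k\}}=\mathbb P(|G|\le r)\quad\text{a.s.}\tag{1.1}$$

Thus a 95% interval, recomputed after each observation, is right 95% of the time on the one data stream that is actually observed. However, time has to be counted logarithmically. With ordinary frequencies, the lower limit is zero. Strassen [18] even showed that, for $0<t<1$, the upper frequency of the events $\{S_k>t\sqrt{2k\log\log k}\}$ equals $1-\exp(-4(t^{-2}-1))$. Intermediate weights were studied by Berkes and Csáki [1] and by Hörmann [10], who placed the breakdown of the ASCLT on the scale of powers of $\log\log n$.

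The same tension appears for an algorithm

$$Z_{n+1}=Z_n+\gamma_n\left[h(Z_n)+\varepsilon_{n+1}\right]\tag{1.2}$$

converging to a zero $\theta$ of $h$. Pelletier [15] proved an ASCLT for $(Z_k-\theta)/\sqrt{\gamma_k}$ with weights $\gamma_k$, and Cénac [3] proved the convergence of its moments in the scalar case. For $\gamma_n=n^{-a}$ with $1/2<a<1$, these weights are equivalent to uniform ones, so coverage holds in ordinary frequency, but the intervals have length of order $n^{-a/2}$. For $\gamma_n=\gamma_0/n$, the length has the optimal order $n^{-1/2}$, but coverage holds only in logarithmic frequency. One would like to know whether some other procedure can have both properties and, if not, exactly how much must be given up.

We answer this question for arbitrary random sets $C_n\subset\mathbb R^d$. Given weights $w_k>0$, set

$$W_n\stackrel{\rm def}{=}\sum_{k=1}^nw_k,\qquad f_n(x)\stackrel{\rm def}{=}\frac1{W_n}\sum_{k=1}^nw_k\mathbb 1_{\{x\in C_k\}},\qquad \mu_n\stackrel{\rm def}{=}\frac{W_n}{nw_n}.\tag{1.3}$$

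We call $\mu_n$ the *memory* of the weights. It equals $1$ for uniform weights and is equivalent to $\log n$ for logarithmic ones. Suppose that the $C_n$ may have, on logarithmic average, the volume of the usual ellipsoid with radius $r_n$ standard errors. Under smoothness assumptions on the model and regularity assumptions on $(\mu_n)$ and $(r_n)$, we prove that the best almost sure guarantee on $\liminf f_n(\theta)$ is

$$c=\lim_{n\to\infty}F_d(r_n^2)\left(\frac{r_n^2}{2\log\log n}\right)^{1/\max(\mu_n,\,2/d)},\tag{1.4}$$

where $F_d$ is the $\chi^2_d$ distribution function. For Lebesgue almost every $\theta$, no procedure exceeds $c$. Every level below $c$ is reached by explicit ellipsoids centered at an efficient algorithm.

The first factor in (1.4) is the one predicted by the ASCLT. The second is the cost of requiring coverage along the run. For uniform weights and $d\le2$, the formula says that nothing improves on reporting the iterated logarithm ellipsoid a fraction $1-\alpha$ of the time and a single point otherwise. For $d\ge3$, one can do strictly better. The second factor also reveals a threshold at $\mu_n\asymp\log\log\log n$, far below the memory at which the ASCLT fails.

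The closest lower bounds that we know concern the stronger requirement that $\theta\in C_n$ for *all* $n$. For such confidence sequences, introduced by Darling and Robbins [4], the iterated logarithm is unavoidable: see Farrell [8], Howard *et al.* [11] and Duchi and Haque [5]. Xie *et al.* [19] construct asymptotic confidence sequences for averaged algorithms. Those lower bounds do not apply to sets that may miss $\theta$ a positive fraction of the time, and the results of [1, 10, 18] concern a fixed statistic. To our knowledge, optimality over all procedures under a frequency constraint has not been studied.

Our proofs borrow three ideas. The use of a prior to obtain bounds for almost every parameter goes back to Le Cam [14]. The comparison of volume with the probability of covering false values is due to Pratt [16]. Feedback on past coverage is used by Gibbs and Candès [9] in a setting where coverage is observed, which it never is here. The main new tool is Lemma 4.5, a density theorem at the scale of the iterated logarithm.

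We state the results in Section 2, illustrate them in Section 3 and prove them in Section 4.

## 2. Assumptions and main results

Let $(\mathbb P_\theta)_{\theta\in\Theta}$ be probability measures on a space with filtration $(\mathcal F_n)$, where $\Theta\subset\mathbb R^d$ is open. The $\sigma$-field $\mathcal F_n$ contains the observations, the design and any auxiliary randomization up to time $n$. Let $\Sigma(\theta)$ be a continuous family of positive definite matrices. We write $L_n=\max(1,\log\log n)$ and $\bar\mu_n=\max(\mu_n,2/d)$. The Lebesgue measure of a set $C$ is $|C|$, and $\omega_d$ is the volume of the unit ball.

**Definition 2.1.** A *procedure* is a sequence of random sets $C_n\subset\mathbb R^d$ such that $(\omega,x)\mapsto\mathbb 1_{\{x\in C_n(\omega)\}}$ is $\mathcal F_n\otimes\mathcal B(\mathbb R^d)$-measurable. Its *size* relative to deterministic radii $(r_n)$ is

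$$\mathcal S\stackrel{\rm def}{=}\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\,\frac{n^{d/2}|C_n|}{\omega_d\,r_n^d\sqrt{\det\Sigma(\theta)}}.$$

We shall use the following assumptions.

$(H1)$ There are adapted estimators $Z_n$ and adapted positive definite matrices $\Sigma_n$ with the following properties. Under each $\mathbb P_\theta$, on an extension of the space carrying a standard Brownian motion $B$,
$$\Sigma_n\to\Sigma(\theta)\quad\text{and}\quad n(Z_n-\theta)=\Sigma(\theta)^{1/2}B(n)+o(\sqrt n)\quad\text{a.s.}$$

$(H2)$ On $\mathcal F_n$, the measures $\mathbb P_\theta$ have positive densities $p_n(\theta)$, of class $C^3$ in $\theta$, with respect to a common measure. For each closed ball $\Theta_1\subset\Theta$ there is a constant $M_1$ such that, for all $\theta\in\Theta_1$, $\mathbb P_\theta$-a.s.,
$$\frac{\nabla\log p_n(\theta)}n\to0,\qquad\frac{\nabla^2\log p_n(\theta)}n\to-\Sigma(\theta)^{-1},\qquad\limsup_n\sup_{\Theta_1}\frac{\|\nabla^3\log p_n\|}n\le M_1.$$

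$(H3)$ One has $\mu_n\to\mu_\infty\in\,]0,\infty]$ and $\sup_{n\le m\le n^2}|\mu_m/\mu_n-1|\to0$.

$(H4)$ One has $r_n\to r_\infty\in\,]0,\infty]$ and $r_n^2\le2L_n$ for large $n$, and the limit
$$\beta\stackrel{\rm def}{=}\lim_{n\to\infty}\left(r_n^2/2L_n\right)^{1/\bar\mu_n}$$
exists.

With the convention $F_d(\infty)=1$, the constant (1.4) is $c=\beta F_d(r_\infty^2)$. Under $(H1)$, we set

$$\mathcal E_n(\rho)\stackrel{\rm def}{=}\left\{x:\ n(x-Z_n)^T\Sigma_n^{-1}(x-Z_n)\le\rho^2\right\}.$$

The ellipsoids $\mathcal E_n(r_n)$ have size $1$.

**Comments on the assumptions.** Assumption $(H1)$ is used only to construct procedures, and it requires no likelihood. Assumption $(H2)$ is used only for the impossibility results. It is an almost sure form of Cramér's conditions and allows adaptive designs. When both hold, $Z_n$ is efficient.

Assumption $(H3)$ covers the weights $k^{-a}$ for $a<1$, for which $\mu_\infty=1/(1-a)$. It also covers memories such as $(\log\log n)^b$ with $b>0$. For $W_n=\exp(\kappa\log n/\log\log\log n)$, one has $\mu_n\sim\kappa^{-1}\log\log\log n$.

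Our main results are the following two theorems.

**Theorem 2.2.** *Assume $(H2)$ to $(H4)$, and let $(C_n)$ be any procedure. For Lebesgue almost every $\theta$, $\mathbb P_\theta$-almost surely,*
$$\mathcal S\le1\quad\Longrightarrow\quad\liminf_{n\to\infty}f_n(\theta)\le c.$$

**Theorem 2.3.** *Assume $(H1)$, $(H3)$ and $(H4)$, and let $0<c'<c$. There is a procedure of the form $C_n=\mathcal E_n(\rho_n)$, with adapted radii $\rho_n\ge0$, such that for every $\theta$, $\mathbb P_\theta$-almost surely,*
$$\mathcal S\le1\quad\text{and}\quad\liminf_{n\to\infty}f_n(\theta)\ge c'.$$

The exceptional set in Theorem 2.2 cannot be removed, since adding a fixed point to every $C_n$ costs no volume.

In the next two corollaries, $0<\alpha<1$. A lower bound is called *sharp* if, under $(H1)$, procedures with $\liminf f_n(\theta)\ge1-\alpha$ a.s. have sizes that approach it arbitrarily closely.

**Corollary 2.4 (ordinary frequencies).** *Assume $(H2)$, and take $w_k=1$ and $r_n=\sqrt{2L_n}$. For any procedure and almost every $\theta$, almost surely on the event $\{\liminf f_n(\theta)\ge1-\alpha\}$,*
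$$\mathcal S\ge(1-\alpha)^{\max(1,\,d/2)}.$$
*This bound is sharp.*

**Corollary 2.5 (the rate $\sqrt n$).** *Assume $(H2)$ and $(H3)$, take $r_n=1$, and suppose that*
$$\kappa=\lim_{n\to\infty}\frac{\log\log\log n}{\mu_n}\in[0,\infty]$$
*exists. For any procedure and almost every $\theta$, the following holds almost surely on $\{\liminf f_n(\theta)\ge1-\alpha\}$.*

1. *If $(1-\alpha)e^\kappa\ge1$, then $\mathcal S=\infty$.*
2. *If $(1-\alpha)e^\kappa<1$, then $\mathcal S\ge\left[F_d^{-1}\big((1-\alpha)e^\kappa\big)\right]^{d/2}$, and this bound is sharp.*

In particular, the volume of the usual ellipsoid of level $1-\alpha$ can be approached if and only if $\kappa=0$. The next corollary shows that the convergence of moments of [3] has no analogue with uniform weights near the optimal rate, whatever the estimator.

**Corollary 2.6.** *Assume $(H2)$. Let $(\tilde\theta_n)$ be any adapted estimators, and let $(v_n)$ be a deterministic positive sequence with $v_nL_n/n\to\infty$. For almost every $\theta$, almost surely, for all $t>0$ and $p>0$,*
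$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb 1_{\{\sqrt{v_k}|\tilde\theta_k-\theta|\le t\}}=0,\qquad\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\left(\sqrt{v_k}\,|\tilde\theta_k-\theta|\right)^p=\infty.$$

This applies for instance to $v_n=1/\gamma_n$ with the steps $\gamma_n=(\log\log n)^b/n$, $b<1$, of Koval and Schwabe [12]. The frontier $n/L_n$ is the right one. Indeed, suppose that $(H1)$ holds and $v_nL_n/n\to0$, and let $(G_n)$ be independent standard Gaussian vectors. Then $\sqrt{v_n}(Z_n-\theta)\to0$ a.s., so $Z_n+G_n/\sqrt{v_n}$ satisfies an ASCLT with uniform weights, with convergence of all moments.

**Remark 2.7.** Adapting the radius is essential. Under $(H1)$ and $(H3)$, if $\mu_n=o(L_n)$, the ellipsoids $\mathcal E_n(r)$ with fixed $r$ satisfy $\liminf f_n(\theta)=0$ a.s. Thus, for $\log\log\log n\ll\mu_n\ll\log\log n$, the usual procedure fails completely, although it can be repaired at an arbitrarily small cost in size.

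**Remark 2.8.** Theorem 2.2 applies in particular when the volume constraint is imposed at every large $n$. Theorem 2.3 controls the volume only on average. For $w_k=1$ and $d\le2$, the constant of Corollary 2.4 is also sharp under the constraint at every $n$. To see this, identify $\mathcal E_n((1+\eta)\sqrt{2L_n})$ with a circle in a way that preserves normalized measure, and report an independent uniform arc of relative length $1-\alpha$. We do not determine the best constant under the constraint at every $n$ in the other cases.

## 3. Examples of applications

In each example, $(H1)$ and $(H2)$ hold with the same matrix $\Sigma$, so (1.4) is the exact optimum. We use the strong invariance principle of Einmahl [7]: centered i.i.d. vectors with a moment of order greater than $2$ have partial sums within $o(\sqrt n)$ of a Brownian motion with the same covariance, almost surely.

### 3.1. Root finding

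A query at $Z_n$ returns $Y_{n+1}=g(Z_n-\theta)+\varepsilon_{n+1}$. Here $g$ is of class $C^3$, $g(0)=0$ and $H=Dg(0)$ is invertible. The noise is i.i.d. and centered, with covariance $\Gamma>0$ and a moment of order greater than $2$. Consider

$$Z_{n+1}=Z_n-\frac1{n+1}H^{-1}Y_{n+1},$$

and assume that $Z_n\to\theta$ a.s. for every $\theta$ (see Duflo [6] for criteria). For $x_n=Z_n-\theta$, summing the recursion gives

$$nx_n=M_n+\sum_{k<n}\mathcal O(|x_k|^2),\qquad M_n=-H^{-1}\sum_{k\le n}\varepsilon_k.\tag{3.1}$$

Since $x_k\to0$ and $M_n=\mathcal O(n^{3/5})$, one has $n|x_n|\le\mathcal O(n^{3/5})+\frac14\sum_{k<n}|x_k|$. Gronwall's lemma yields $x_n=\mathcal O(n^{-2/5})$, so the remainder in (3.1) is $\mathcal O(n^{1/5})$. Hence $(H1)$ holds with $\Sigma=H^{-1}\Gamma H^{-T}$.

If the noise is Gaussian, then up to a term that does not depend on $x$,

$$\log p_n(x)=-\frac12\sum_{k\le n}\left|\Gamma^{-1/2}\big(Y_k-g(Z_{k-1}-x)\big)\right|^2.$$

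The strong law for martingales then gives $(H2)$ with the same $\Sigma$.

### 3.2. Recursive estimation of quantiles

Let $Y_n-\theta$ be i.i.d. with a positive density $\varphi$ of class $C^2$, and put $\delta=\mathbb P(Y_1\le\theta)$. Suppose that only the responses $b_{n+1}=\mathbb 1_{\{Y_{n+1}\le Z_n\}}$ are observed, where

$$Z_{n+1}=Z_n-\frac{b_{n+1}-\delta}{(n+1)\varphi(0)}.$$

It is classical that $Z_n\to\theta$ a.s. [6]. The decomposition (3.1) holds with a martingale $M_n$ having bounded increments, so again $x_n=\mathcal O(n^{-2/5})$. The difference between $M_n$ and $\varphi(0)^{-1}\sum_{k\le n}(\delta-\mathbb 1_{\{Y_k\le\theta\}})$ is a martingale with bracket $\mathcal O(\sum_{k<n}|x_k|)=\mathcal O(n^{3/5})$. It is therefore $o(\sqrt n)$.

This gives $(H1)$ with $\Sigma=\delta(1-\delta)/\varphi(0)^2$. The Bernoulli likelihood satisfies $(H2)$ with the same value. By Corollary 2.4, intervals that are right a fraction $1-\alpha$ of the time need, in the sense of Definition 2.1, the half-length

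$$\frac{1-\alpha}{\varphi(0)}\sqrt{\frac{2\delta(1-\delta)\log\log n}{n}},$$

and any larger multiple of it suffices.

### 3.3. Recursive estimation of the mean

Let $(Y_n)$ be a sample from a regular exponential family, parametrized by its mean $\theta$, with covariance $\Sigma(\theta)$. The algorithm $Z_{n+1}=Z_n+(Y_{n+1}-Z_n)/(n+1)$ satisfies $(H1)$, where $\Sigma_n$ is the empirical covariance plus $I/n$. The strong law of large numbers gives $(H2)$. For the mean of a standard Gaussian vector with $d\ge3$, the optimal sets for ordinary frequencies are, at most times, balls of squared radius close to $2(1-\alpha)\log\log n/n$.

## 4. Proofs

### 4.1. Preliminaries

We work in logarithmic time. For a sequence $(x_n)$, put $x(u)=x_{\lfloor e^u\rfloor}$ for $u\ge0$ and $x(u)=0$ for $u<0$. If the $x_n$ are finite and nonnegative, the averages $(\log N)^{-1}\sum_{n\le N}x_n/n$ and $T^{-1}\int_0^Tx(u)\,du$ have the same upper limit. Note also that $(H3)$ implies $\mu(u)=u^{o(1)}$.

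**Lemma 4.1.** *Assume $(H3)$, and let $\xi$ be a standard exponential variable. As $u\to\infty$, with $n=\lfloor e^u\rfloor$, uniformly over sequences $(x_k)$ in $[0,1]$ and over $m\le n$,*
$$\frac1{W_n}\sum_{k=1}^nw_kx_k=\mathbb E\left[x(u-\mu_n\xi)\right]+o(1),\qquad\frac{W_m}{W_n}=\left(\frac mn\right)^{1/\mu_n}+o(1).$$
*Moreover $\max_{k\le n}w_k=o(W_n)$.*

*Proof.* One has $W_{k-1}/W_k=1-1/(k\mu_k)$. Fix $M$. By $(H3)$, uniformly over $ne^{-M\mu_n}\le k<n$,
$$\frac{w_k}{W_n}=\frac1{k\mu_k}\frac{W_k}{W_n}\sim\frac1{k\mu_n}\left(\frac kn\right)^{1/\mu_n}\sim\mathbb P\left(\lfloor e^{u-\mu_n\xi}\rfloor=k\right).$$
These probabilities tend to zero uniformly, and their sum tends to $1-e^{-M}$. Letting $M\to\infty$, the two laws of $k$ are within $o(1)$ in total variation. All three assertions follow. $\square$

**Lemma 4.2.** *Let $x_k,e_k\in\{0,1\}$, $\bar x_k=W_k^{-1}\sum_{i\le k}w_ix_i$, $0<a\le1$ and $2\le l\le m$. Suppose that $x_k=1$ for every $k\in[l,m]$ such that $\bar x_{k-1}<a$ and $e_k=0$. Then*
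$$\bar x_m\ge a-\frac1{W_m}\left(W_l+\max_{k\le m}w_k+\sum_{k=l}^mw_ke_k\right).$$

*Proof.* Let $i$ be the last index in $[l,m]$ with $\bar x_{i-1}\ge a$. Then $W_m\bar x_m\ge aW_{i-1}+\sum_{i<k\le m}w_k(1-e_k)$. If there is no such index, then $W_m\bar x_m\ge\sum_{k=l}^mw_k(1-e_k)$. Either inequality gives the claim. $\square$

Let $O(u)=e^{-u/2}B(e^u)$. This is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|u-u'|/2}I$. By the Markov property and Mehler's formula, square integrable functionals of $O$ on two intervals at distance $s$ have correlation at most $e^{-s/2}$.

**Lemma 4.3.** *(i) The probability that $|O|>R$ during a total time at least $a$, within a given interval of length $t$, is at most $\exp(dt/8-aR^2/16)$.*

*(ii) Suppose that, for large $u$, the event $A(u)$ depends only on the restriction of $O$ to $[u-u^{1/4},u]$. Let $g(u)=\mathcal O(u^{1/8})$ be deterministic, nonnegative and locally bounded, with $g(u)\mathbb P(A(u))\to0$. Then $T^{-1}\int_0^Tg(u)\mathbb 1_{A(u)}\,du\to0$ a.s.*

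*Proof.* On an interval of length $t$, the covariance operator of $O$ has norm at most $4$ and trace $dt$. Since $(1-2x)^{-1/2}\le e^{2x}$ on $[0,1/4]$, we get $\mathbb E\exp(\frac1{16}\int|O|^2)\le e^{dt/8}$. Markov's inequality gives (i).

In (ii), the integral has mean $o(T)$ and variance $\mathcal O(T^{3/2})$. Chebyshev's inequality and the Borel–Cantelli lemma give the result along $T=2^j$. The general case follows because the integral is nondecreasing in $T$. $\square$

### 4.2. Proof of Theorem 2.2

#### 4.2.1. Reduction to a local prior

Suppose that the theorem fails. Then, for some $c'>c$, the event

$$E=\left\{\mathcal S\le1,\ \liminf_nf_n(\theta)>c'\right\}$$

has positive measure under $d\theta\,\mathbb P_\theta(d\omega)$. Choose $\theta_0\in\Theta$ in the support of the measure $\mathbb P_\theta(E)\,d\theta$. After a linear change of parameter, which does not affect $\mathcal S$, we may assume that $\Sigma(\theta_0)=I$.

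Fix $0<\eta<1/8$. Take a closed ball $\Theta_0$ centered at $\theta_0$, small enough that the eigenvalues of $\Sigma^{-1}$ on $\Theta_0$ lie in $]1-\eta,1+\eta[$ and that $M_1\operatorname{diam}\Theta_0<1/4$. Let $\mathbb P$ be the joint law obtained when $\theta$ is uniform on $\Theta_0$, and let $\Pi_n$ be the conditional law of $\theta$ given $\mathcal F_n$. Then $\mathbb P(E)>0$.

**Lemma 4.4.** *Almost surely, for large $n$, the function $p_n$ has a unique maximizer $\hat\theta_n$ on $\Theta_0$. One has $\hat\theta_n\to\theta$ and*
$$J_n\stackrel{\rm def}{=}-n^{-1}\nabla^2\log p_n(\hat\theta_n)\to\Sigma(\theta)^{-1}.$$
*The ratio of the density of $\Pi_n$ to that of $\mathcal N(\hat\theta_n,(nJ_n)^{-1})$ tends to $1$, uniformly on $\{\sqrt n|x-\hat\theta_n|\le\log n\}$. Finally, for large $n$ and all $t>0$,*
$$\Pi_n\left(\sqrt n|x-\hat\theta_n|>t\right)\le Ce^{-t^2/8}.$$

*Proof.* By $(H2)$, one has $-\nabla^2\log p_n\ge(n/2)I$ on $\Theta_0$ for large $n$. The point $\theta$ is a.s. interior and $\nabla\log p_n(\theta)=o(n)$. This gives the convergence of $\hat\theta_n$, and then that of $J_n$. Next,
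$$\log\frac{p_n(x)}{p_n(\hat\theta_n)}=-\frac n2(x-\hat\theta_n)^TJ_n(x-\hat\theta_n)+\mathcal O\left(n|x-\hat\theta_n|^3\right),$$
and the left-hand side is at most $-n|x-\hat\theta_n|^2/4$ on $\Theta_0$. The density of $\Pi_n$ is proportional to $p_n$, so integrating these two estimates proves the rest. $\square$

In particular, $\theta$ and $E$ are $\mathcal F_\infty$-measurable up to null sets. The posterior is asymptotically Gaussian in total variation, and $\sqrt n(\hat\theta_n-\theta)$ is bounded in probability.

#### 4.2.2. A density theorem

Let $D_n$ be the ball with center $\hat\theta_n$ and squared radius $2(1-2\eta)L_n/n$. Most of this ball lies far in the tail of the posterior. Nevertheless, a property that holds eventually at the true parameter must usually hold on most of $D_n$. No regularity of the sets is required.

**Lemma 4.5.** *Let $(\mathcal B_n)$ be random sets, measurable as in Definition 2.1. Almost surely on the event that $\theta\in\mathcal B_n$ for only finitely many $n$,*
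$$\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\frac{|\mathcal B_n\cap D_n|}{|D_n|}=0.$$

*Proof.* Fix $\epsilon>0$ and put $n_j=\lceil\exp(j^{1+\eta})\rceil$. Call $n$ *bad* if some cube $Q$ of the grid of mesh $(nL_n)^{-1/2}$ meets $D_n$ and satisfies $|\mathcal B_n\cap Q|\ge\epsilon|Q|$. If $n$ is large and not bad, then $|\mathcal B_n\cap D_n|\le2\epsilon|D_n|$. It therefore suffices to show that the bad integers have logarithmic density zero.

Let $\tau_j$ be the first bad integer in $[n_j,n_{j+1}[$, and let $Q_j$ be the first corresponding cube in a fixed enumeration. If there is no bad integer in this block, set $\tau_j=n_{j+1}$ and $Q_j=\emptyset$. Write $2Q_j$ and $3Q_j$ for the concentric dilates of $Q_j$, and define

$$X_j=\Pi_{n_{j+2}}(\mathcal B_{\tau_j}\cap Q_j),\qquad Y_j=\Pi_{n_{j+2}}(3Q_j).$$

Their conditional expectations given $\mathcal F_{\tau_j}$ are

$$\bar X_j=\Pi_{\tau_j}(\mathcal B_{\tau_j}\cap Q_j),\qquad\bar Y_j=\Pi_{\tau_j}(3Q_j).$$

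Suppose that $Q_j\ne\emptyset$, and put $n=\tau_j$. On $3Q_j$, the Gaussian density of Lemma 4.4 varies by a bounded factor and is at least a constant times $n^{d/2}e^{-(1+\eta)(1-2\eta)L_n}$. Hence there is $a>0$ such that, almost surely, for all large $j$ with $Q_j\neq\emptyset$,

$$\bar X_j\ge a\bar Y_j,\qquad\bar Y_j\ge(\log n_{j+1})^{-1+\eta}\ge1/j.\tag{4.1}$$

We now compare $X_j$ with $Y_j$. For each fixed $i$ and all large $j$,

$$X_j\le\mathbb P\Big(\theta\in\bigcup_{n\ge i}\mathcal B_n\,\Big|\,\mathcal F_{n_{j+2}}\Big).$$

By Lévy's zero-one law, $X_j\to0$ almost surely on the event in the statement. Moreover, for large $j$, the side of $Q_j$ is at least $2j/\sqrt{n_{j+2}}$. The tail bound of Lemma 4.4 then leaves two possibilities. If $\hat\theta_{n_{j+2}}\in2Q_j$, then $Y_j\ge1/2$. Otherwise, $X_j\le Ce^{-j^2/8}$. In both cases, on the event in the statement,

$$X_j\le o(1)\,Y_j+Ce^{-j^2/8}.\tag{4.2}$$

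Restrict $j$ to one parity class. The variables $X_j$ and $Y_j$ lie in $[0,1]$ and are $\mathcal F_{\tau_{j+2}}$-measurable, and their conditional variances are at most their conditional means. By the strong law for martingales, on $\{\sum\bar Y_j=\infty\}$,

$$\sum_{j\le J}Y_j\sim\sum_{j\le J}\bar Y_j,\qquad\sum_{j\le J}X_j\sim\sum_{j\le J}\bar X_j,$$

where (4.1) ensures that the last series diverges. These equivalences and (4.1) contradict (4.2). Hence $\sum\bar Y_j<\infty$ on the event in the statement, for both parity classes.

By (4.1), it follows that $\sum_jj^{-1}\mathbb 1_{\{Q_j\ne\emptyset\}}<\infty$. By Kronecker's lemma, only $o(J)$ of the first $J$ blocks contain a bad integer. Each has logarithmic length $\mathcal O(J^\eta)$, so their total logarithmic length is $o(\log n_J)$. $\square$

#### 4.2.3. A fictitious parameter

Let $T\to\infty$. In this subsection we write $\mu=\mu(T)$, $\bar\mu=\max(\mu,2/d)$ and $L=\log T$. Introduce the following variables, independent of each other and of the experiment:

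- $u$, uniform on $[0,T]$, and $\xi$, standard exponential;
- $\mathbf e$, uniform on the unit sphere, and $\varsigma$, uniform on $[1-3\eta,1-2\eta]$;
- $\zeta$, equal to $0$ with probability $\mu/\bar\mu$, and exponential with mean $\bar\mu$ otherwise.

Comparing Laplace transforms shows that $\mu\xi+\zeta$ is exponential with mean $\bar\mu$. Define

$$\theta^*=\theta+\sqrt{2L}\,e^{-u/2}\,y,\qquad y=\varsigma\,e^{-\zeta/2}\,\mathbf e.$$

The vector $y$ satisfies $|y|\le1-2\eta$ and has a density bounded uniformly in $T$. Indeed, $\zeta\ne0$ occurs only when $\bar\mu=2/d$, and then $e^{-\zeta/2}\mathbf e$ is conditionally uniform on the unit ball.

Both $L(u)/L$ and $\mu(u)/\mu$ tend to $1$ in probability. Consequently $\theta^*\in D(u)$ with probability tending to $1$. Given $u$, $\theta$ and the data, the density of $\theta^*$ is at most $C/|D(u)|$.

Apply Lemma 4.5 to $\mathcal B_n=\{x:f_n(x)\le c'\}$. By dominated convergence, $\mathbb P(E,\ \theta^*\in\mathcal B(u))\to0$. Setting $u'=u-\mu\xi$, Lemma 4.1 then gives

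$$\liminf_{T\to\infty}\mathbb P\left(E,\ \theta^*\in C(u')\right)\ge c'\,\mathbb P(E).\tag{4.3}$$

We now bound the same probability from above. Since $\mu=o(T)$, we may assume, with an error $o(1)$ in total variation, that $u'$ is uniform on $[0,T]$ and independent of $(\xi,y)$. Then

$$\theta^*=\theta+e^{-u'/2}\,\varsigma\,\Xi,\qquad\Xi=\sqrt{2L}\,e^{-(\mu\xi+\zeta)/2}\,\mathbf e.$$

The vector $\Xi$ is rotationally invariant, and

$$\mathbb P(|\Xi|\le t)=\left(t^2/2L\right)^{1/\bar\mu}\quad\text{for }t\le\sqrt{2L}.\tag{4.4}$$

Its density is proportional to $|x|^{2/\bar\mu-d}$ on its support. It is radially nonincreasing because $\bar\mu\ge2/d$.

Put $k=\lfloor e^{u'}\rfloor$ and $q=\mathbb P(\theta^*\in C_k\mid u',\mathcal F_k)$. Since $\mathbb P(E\mid\mathcal F_k)\to\mathbb 1_E$ in $L^1$,

$$\mathbb P\left(E,\ \theta^*\in C(u')\right)=\mathbb E[\mathbb 1_E\,q]+o(1).\tag{4.5}$$

Below, $K$ denotes constants of the form $1+\mathcal O(\eta)$, where the implied constant depends only on $d$. Let

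$$V_k=\frac{k^{d/2}|C_k|}{\omega_dr_k^d},\qquad\beta_k=\left(\frac{r_k^2}{2L}\right)^{1/\bar\mu}.$$

On $E$, the average of $V_k$ over $u'\in[0,T]$ has upper limit at most $K$. By $(H3)$ and $(H4)$, one has $\beta_k\to\beta$ in probability. Since $q\le1$, sets of values of $u'$ with vanishing probability may be ignored.

**Case 1.** $\mu_\infty<\infty$. Here $c=\beta$, because $r_\infty<\infty$ forces $\beta=0$. Condition further on $\theta$ and $\varsigma$. Then $\theta^*\in C_k$ means that $\Xi$ belongs to a set of volume at most $K\omega_dr_k^dV_k$. Among sets of given volume, the centered ball has the largest probability. Hence (4.4) gives

$$q\le\beta_k\,(KV_k)^{2/(d\bar\mu)}.$$

The exponent is at most $1$. By Jensen's inequality, almost surely on $E$, the average of $q$ over $u'$ has upper limit at most $K\beta$.

**Case 2.** $\mu_\infty=\infty$. On $\{|\Xi|\le r_k\}$, which has probability $\beta+o(1)$, condition on $\varsigma\Xi$ and use the Gaussian approximation of $\Pi_k$. On $\{|\Xi|>r_k\}$, condition on $\theta$ and $\varsigma$, and note that by (4.4) the density of $\Xi$ there is at most $2/(d\bar\mu\,\omega_dr_k^d)$. This yields

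$$q\le\beta\,F_d\left(Kr_k^2V_k^{2/d}\right)+\frac{2KV_k}{d\bar\mu}+o(1).$$

On $E$, the average of the second term tends to zero. The function $v\mapsto F_d(tv^{2/d})$ is concave, because the Gaussian density is radially decreasing. By Jensen's inequality, almost surely on $E$, the average of $q$ has upper limit at most $\beta F_d(Kr_\infty^2)$. When $r_\infty=\infty$, we simply use $F_d\le1$.

Combining (4.3), (4.5) and Fatou's lemma, we obtain $c'\le K\beta$ in Case 1 and $c'\le\beta F_d(Kr_\infty^2)$ in Case 2. Letting $\eta\to0$ gives $c'\le c$, a contradiction. $\square$

### 4.3. Proof of Theorem 2.3

Since $c>0$, we have $\beta>0$. Fix $\theta$ and write $\|x\|=|\Sigma(\theta)^{-1/2}x|$. By $(H1)$, almost surely,

$$e^{u/2}\|Z(u)-\theta\|=|O(u)|+o(1).\tag{4.6}$$

Moreover, uniformly in $\rho$, the ellipsoid $\mathcal E_n(\rho)$ lies between two $\|\cdot\|$-balls centered at $Z_n$ with radii $(1\pm o(1))\rho/\sqrt n$.

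The constants $\eta$, $M$ and $R$ below are chosen in this order, with $\eta$ small and $M,R$ large. They do not depend on $\theta$. Define

$$\rho_n^{(1)}=(1-\eta)r_n,\qquad\rho_n^{(2)}=\max\left(\rho_n^{(1)},\,R+r_n/2\right),\qquad\rho_n^{(3)}=(1+\eta)\sqrt{2L_n},$$

and $\mathcal E_n^{(i)}=\mathcal E_n(\rho_n^{(i)})$. These ellipsoids are nested for large $n$. By the law of the iterated logarithm, $\theta\in\mathcal E_n^{(3)}$ for all large $n$, almost surely.

#### 4.3.1. Case $\mu_\infty\le2/d$

Take $C_n=\mathcal E_n^{(3)}$ if $\lfloor c'n\rfloor>\lfloor c'(n-1)\rfloor$, and $C_n=\{Z_n\}$ otherwise. The first set of indices has density $c'$, so $f_n(\theta)\to c'$ by Lemma 4.1. Here $c=\beta=\lim(r_n^2/2L_n)^{d/2}$. Hence $\mathcal S=c'(1+\eta)^d/c$, which is at most $1$ for small $\eta$.

#### 4.3.2. The procedure when $\mu_\infty>2/d$

Choose $c''$ with $c'/\beta<c''<F_d(r_\infty^2)$. Take $C_1=\mathcal E_1^{(1)}$, and for $n\ge2$ define $C_n$ recursively as follows.

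- If $f_{n-1}(x)<c'$ for some $x\in\mathcal E_n^{(3)}$, take $C_n=\mathcal E_n^{(3)}$.
- Otherwise, if $f_{n-1}(x)<c''$ for some $x\in\mathcal E_n^{(2)}$, take $C_n=\mathcal E_n^{(2)}$.
- Otherwise, take $C_n=\mathcal E_n^{(1)}$.

These conditions are semialgebraic in the centers, matrices and radii used so far, so the procedure is adapted.

For large $n$, the inequality $f_{n-1}(\theta)<c'$ implies $\theta\in C_n$. Lemma 4.2, applied with $e_k=0$, gives $\liminf f_n(\theta)\ge c'$ a.s.

It remains to bound the size. The times at which $C_n=\mathcal E_n^{(1)}$ contribute at most $(1-\eta)^d$. We show that the other times contribute nothing. Note that $\mathcal E_n^{(2)}=\mathcal E_n^{(1)}$ for large $n$ when $r_\infty=\infty$. Throughout, $n=\lfloor e^u\rfloor$, and the deductions from (4.6) hold almost surely for all large $u$.

#### 4.3.3. Case $2/d<\mu_\infty<\infty$

Here $r_n^2/2L_n\to z=\beta^{\mu_\infty}>0$, so $r_\infty=\infty$ and $c=\beta$. Let

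$$A(u)=\Big\{\sup_{[u-M,u]}|O|>\eta r_n\Big\}.$$

Its probability tends to zero. Outside $A(u)$, every $x\in\mathcal E_n^{(3)}$ satisfies $\sqrt n\|x-\theta\|\le(1+3\eta)\sqrt{2L_n}$. By the triangle inequality and (4.6), such an $x$ belongs to $\mathcal E_k^{(1)}\subset C_k$ whenever

$$e^{-M}\le\frac kn\le z\left(\frac{1-4\eta}{1+3\eta}\right)^2.$$

Lemma 4.1 gives, uniformly in $x\in\mathcal E_n^{(3)}$,

$$f_{n-1}(x)\ge\beta\left(\frac{1-4\eta}{1+3\eta}\right)^{2/\mu_\infty}-e^{-M/\mu_\infty}-o(1).$$

The right-hand side exceeds $c'$ for small $\eta$ and large $M$. So the largest ellipsoid is used only on $A(u)$. The ratio $\rho_n^{(3)}/r_n$ is bounded, and Lemma 4.3(ii) completes this case.

#### 4.3.4. Case $\mu_\infty=\infty$

Put $\lambda=\log(1/\beta)$, so that

$$r_n^2=2L_n\,e^{-(\lambda+o(1))\mu_n}.\tag{4.7}$$

Choose $\eta<1/8$ small enough that

$$\beta e^{-\eta}(c''-2\eta)>c',\qquad(1-\eta)F_d\left((1-3\eta)^2r_\infty^2\right)>c''+\eta,\tag{4.8}$$

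and then choose $M$ with $e^{-M}<\eta$.

*The largest ellipsoid.* Let $m=\lfloor ne^{-(\lambda+\eta)\mu_n}\rfloor$ and $l=\lceil me^{-M\mu_n}\rceil$. Since $\theta\in\mathcal E_n^{(3)}$, every $x\in\mathcal E_n^{(3)}$ satisfies $\sqrt n\|x-\theta\|\le3\sqrt{2L_n}$. By (4.7) and $(H3)$, this implies

$$\sqrt k\,\|x-\theta\|=o(r_k)\quad\text{uniformly for }l\le k\le m.$$

Let $e_k$ be the indicator of $\{\sqrt k\|Z_k-\theta\|>R-1\}$. If $k\in[l,m]$ and $e_k=0$, then $x\in\mathcal E_k^{(2)}$. If in addition $f_{k-1}(x)<c''$, the definition of the procedure gives $x\in C_k$. So Lemma 4.2 applies on $[l,m]$ with $a=c''$.

Let $A(u)$ be the event that $|O|>R-2$ during a total time at least $\eta\mu_n$ in the interval $[u-(\lambda+1+M)\mu_n,\,u]$. Outside $A(u)$, relation (4.6) and the identity $w_k=W_k/(k\mu_k)$ give

$$\sum_{k=l}^mw_ke_k\le(\eta+o(1))W_m.$$

By Lemma 4.1, one has $W_l/W_m\to e^{-M}$ and $W_m/W_{n-1}\to\beta e^{-\eta}$. Therefore, outside $A(u)$ and uniformly in $x\in\mathcal E_n^{(3)}$,

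$$f_{n-1}(x)\ge\frac{W_m}{W_{n-1}}f_m(x)\ge\beta e^{-\eta}(c''-2\eta)-o(1)>c'.$$

Thus the largest ellipsoid is used only on $A(u)$.

By Lemma 4.3(i), we can choose $R$ so large that $\mathbb P(A(u))\le e^{-d(\lambda+1)\mu_n}$. The relative volume $g(u)=(\rho_n^{(3)}/r_n)^d$ is $\mathcal O((\log u)^{d/2})$. By (4.7), it is also at most $e^{d(\lambda+1)\mu_n/2}$ for large $u$. Hence $g(u)\mathbb P(A(u))\to0$, and by Lemma 4.3(ii) these times contribute nothing to $\mathcal S$.

*The middle ellipsoid.* Only the case $r_\infty<\infty$ needs attention, and then $\rho_n^{(2)}$ is bounded. Let

$$A'(u)=\left\{|O(u)|>\sqrt{\mu_n}\right\}\cup\left\{\int_0^M\mathbb 1_{\{|O(u-\mu_ns)|\le(1-3\eta)r_\infty\}}\,e^{-s}\,ds<c''+\eta\right\}.$$

Since $\mu_n\to\infty$, the ergodic theorem and (4.8) give $\mathbb P(A'(u))\to0$.

Outside $A'(u)$, every $x\in\mathcal E_n^{(2)}$ satisfies $\sqrt n\|x-\theta\|\le2\sqrt{\mu_n}$. Hence $\sqrt k\|x-\theta\|=o(1)$ uniformly for $k\le n/\mu_n^2$. For such $k$ with $k\ge ne^{-M\mu_n}-1$, relation (4.6) shows that $x\in\mathcal E_k^{(1)}\subset C_k$ as soon as $|O|\le(1-3\eta)r_\infty$ somewhere on $[\log k,\log(k+1)[$. The indices $k>n/\mu_n^2$ carry a proportion $o(1)$ of the weight.

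Lemma 4.1 therefore gives $f_{n-1}(x)\ge c''$ for all $x\in\mathcal E_n^{(2)}$. So the second rule is triggered only on $A'(u)$, and Lemma 4.3(ii) applies once more. In all, $\mathcal S\le(1-\eta)^d\le1$. $\square$

### 4.4. Proofs of the corollaries and of Remark 2.7

For Corollary 2.4, apply Theorems 2.2 and 2.3 to the radii $\sqrt{2zL_n}$, for all rational $z\in\,]0,1]$. These radii correspond to the relative volume $z^{d/2}$ and to $c=z^{1/\max(1,2/d)}$. The relative volume therefore equals $c^{\max(1,d/2)}$.

For Corollary 2.5, apply both theorems to constant rational radii $r$. In that case $c=e^{-\kappa}F_d(r^2)$.

For Corollary 2.6, the balls with center $\tilde\theta_n$ and radius $t/\sqrt{v_n}$ have size zero relative to $\sqrt{2L_n}$. By Corollary 2.4, their lower coverage frequency vanishes for every integer $t$, hence for every $t>0$. The upper limit of the $p$-th moments is then at least $t^p$ for every $t$.

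For Remark 2.7, fix $M$ and consider the event that the first coordinate of $O$ stays above $r+1$ on $[j^2-M\mu(j^2),\,j^2]$. By Slepian's inequality, its probability is at least $a^{\lceil M\mu(j^2)\rceil}$ for some $a>0$. This is $j^{-o(1)}$, since $\mu_n=o(L_n)$. The covariances between distinct such events are summable, so Chebyshev's inequality shows that infinitely many of them occur, almost surely. At the corresponding times, (4.6) and Lemma 4.1 give $f_n(\theta)\le e^{-M}+o(1)$. Letting $M\to\infty$ completes the proof. $\square$
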